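\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cl}{cl}
\newcommand{\x}{\bm{x}}
\newcommand{\p}{\bm{p}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\M}{\mathcal{M}}

\title{Finite Structure Identification without Regularity
Conditions, at the Optimal Rate, for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
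We study the minimization of a possibly nonconvex function with
Lipschitz gradient plus a separable convex polyhedral term. Zhou and Dai
recently proved that a proximal Newton method with a proximal line search
reaches the active manifold in finitely many iterations, provided that
strict complementarity holds and the reduced Hessian is nonsingular. Other
work replaces such conditions by an error bound or a
Kurdyka--{\L}ojasiewicz exponent. We show that no replacement is needed. We
add to their method a rule that delays the release of kink coordinates and
at most two function evaluations per iteration. On every problem with a
compact initial sublevel set, the iterates then settle on one manifold,
which is the exact active manifold of every accumulation point. If its
dimension is $s$, the stationarity residual of the $k$th iterate is
$O(k^{-1/s})$. This order is optimal for every $s$ between $1$ and $n-1$:
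no deterministic or randomized method can guarantee a smaller one on the
active manifold, even with exact Hessians and a unique stationary point.
Local Q-superlinear convergence is retained and no longer requires strict
complementarity.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the problem
\begin{equation}
\min_{\x\in\mathbb R^n}~F(\x):=q(\x)+\sum_{i=1}^n h_i(x_i),
\label{eq:problem}
\end{equation}
in which $q$ has a Lipschitz gradient but need not be convex, and the
functions $h_i:\mathbb R\to\mathbb R$ are convex and piecewise affine. The
model contains $\ell_1$ regularization. After reformulation it also covers
the SCAD, MCP, and CEL0 penalties and certain hinge-loss and quantile
regression models \cite{zhou2026}. In these applications one wants to know
which coordinates of a solution lie at kinks, since they encode the selected
features or the samples on the margin. A method has the \emph{finite
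identification} property if its iterates eventually lie at exactly these
kinks.

Zhou and Dai \cite[Thm.~4]{zhou2026} establish this property for an inexact
proximal Newton method under strict complementarity and a nonsingular
reduced Hessian. Their method does need some such hypothesis. Take
\begin{equation}
q(x)=x^2-x-\sqrt{1+x^2},\qquad h_1(x)=|x|.
\label{eq:example}
\end{equation}
Then $F$ is strongly convex and is minimized at the kink $0$. For $x>0$ we
have $0<F'(x)=\int_0^xq''<xq''(x)$, so the exact Newton point lies in $(0,x)$.
The line search only shortens the step, and a run started at $x_0>0$ never
reaches the kink. We ask whether a modified method can identify the active
manifold on \emph{every} instance of \eqref{eq:problem} with a compact
sublevel set, and what such a guarantee must cost.

\subsection{Related Works}
The classical theory of identification assumes nondegeneracy
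\cite{burke1988,hare2004}. It applies to forward--backward methods
\cite{liang2017} and underlies several Newton-accelerated schemes
\cite{lee2023,bareilles2023,zhou2026}. At a degenerate solution, one obtains
in general only a larger set, such as the face exposed by the negative
gradient \cite{burke1994} or a union of manifolds \cite{diaz2026}.
Superlinear convergence to degenerate solutions is available under
H\"olderian error bounds \cite{leewright2026}, but \eqref{eq:example} shows
that fast convergence does not imply identification.

A second line of work detects weakly active coordinates by a threshold that
dominates the distance to the solution. Facchinei, Fischer, and Kanzow
\cite{facchinei1998} construct such thresholds from error bounds near an
isolated solution. The active-set method of Hager and Zhang \cite{hager2016}
handles degeneracy under a strong second-order condition. The weakest
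hypothesis of this kind known to us is that of Xia and Tao \cite{xia2026a}
and Xia, Tao, and Yin \cite{xia2026b}. Their selected coordinate set
eventually equals the limiting support if the objective has a
Kurdyka--{\L}ojasiewicz (KL) exponent, whose value need not be known in
\cite{xia2026b}. They also treat nonpolyhedral regularizers, which we do not.
Each of these results rests on a quantitative bound for the distance to the
limit, and a Lipschitz gradient alone provides none.

A third line compares objective values. For convex problems on a box,
Friedlander and Mart\'inez \cite{friedlander1989,friedlander1994} leave a face
only when the resulting decrease rules out a return to it. We borrow this
principle. Their certificate relies on convexity, and staying on a closed
face does not prevent convergence to its boundary, so both points need a
different treatment here. Our release test also compares the residuals on
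the active and free coordinates, as in \cite{dostal1997,chen2017}. Grid
search and lower bounds by a resisting oracle are classical
\cite{nemirovski1983,vavasis1993}.

\subsection{Our contribution}
We keep the quadratic model and the proximal line search of
\cite{zhou2026}, and change the way in which coordinates leave and enter
kinks. The results are as follows.
\begin{itemize}
\item \emph{Identification without regularity conditions.}
Theorem~\ref{thm:id} gives the conclusion of \cite[Thm.~4]{zhou2026} for the
modified method under the standing assumption of that paper alone. It uses
no strict complementarity, second derivative, convexity, error bound, or KL
property, and it does not assume that the iterates converge. The residual is
$O(k^{-1/s})$, where $s$ is the dimension of the identified manifold.
\item \emph{Newton acceleration at degenerate points.}
Theorem~\ref{thm:local} gives the Q-superlinear rate of
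\cite[Thm.~5]{zhou2026} without strict complementarity.
\item \emph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that $k^{-1/s}$ cannot be replaced by any
sequence of smaller order, for any method. In particular, for $n\ge4$,
unconditional identification is incompatible with the usual
$O(k^{-1/2})$ guarantee for the best iterate.
\end{itemize}

\subsection{Notations}
Vectors and matrices are in boldface, $[n]:=\{1,\dots,n\}$, and
$[t]_+:=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and
$\|\bm u\|_{\bm B}^2:=\bm u^\top\bm B\bm u$. We write $\Pi_C$ and $N_C$ for
the projection onto a closed convex set $C$ and its normal cone, and $\cl$
for closure. A vector indexed by a subset of $[n]$ is padded with zeros when
it is added to a vector of $\mathbb R^n$. We put $\bm g:=\nabla q$ and
$h(\x):=\sum_ih_i(x_i)$.

\section{Preliminaries}
Our standing assumption is that of \cite{zhou2026}.
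\begin{assumption}
\label{ass:main}
Problem \eqref{eq:problem} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The gradient $\bm g$ is $L$-Lipschitz on $\mathbb R^n$.
\item Each $h_i$ is a finite convex polyhedral function.
\item $F$ is bounded below and
$\mathcal L_0:=\{\x:F(\x)\le F(\x_0)\}$ is compact.
\end{enumerate}
\end{assumption}
Let $\Lambda>0$ be a Lipschitz constant of $F$ on an open ball containing
$\mathcal L_0$.

\subsection{Polyhedral structure of $h_i$}
Let $\mathcal B_i$ be the finite set of kinks of $h_i$. Fix
$\mu\in(0,\Lambda]$ that is no larger than any jump in the slope of any
$h_i$, and no larger than the distance between any two kinks of the same
$h_i$. The free and active sets of $\x$ are
\[
S(\x):=\{i:x_i\notin\mathcal B_i\},\qquad Z(\x):=[n]\setminus S(\x).
\]
The \emph{cell} $\M(\x)$ is the product of the singletons $\{x_i\}$ for
$i\in Z(\x)$ and the components of $\mathbb R\setminus\mathcal B_i$
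containing $x_i$ for $i\in S(\x)$. The cells are relatively open and form a
finite partition of $\mathbb R^n$, and $h$ is affine on the closure of each.
The active manifold of a stationary point is its cell.

\subsection{Stationarity and residuals}
Let $\bm r(\x)$ be the element of least norm in
$\partial F(\x)=\bm g(\x)+\partial h(\x)$. A point is stationary when
$\bm r(\x)=\bm0$. We have $\|\bm r\|\le\Lambda$ on $\mathcal L_0$. Since
$\partial F$ has a closed graph, a limit of points whose residuals tend to
zero is stationary. We split the residual into
\[
a(\x):=\|\bm r_{S(\x)}(\x)\|,\qquad b(\x):=\|\bm r_{Z(\x)}(\x)\|.
\]
Thus $a$ is the norm of the gradient of $F$ along the cell, and $b$ measures
the rate of descent obtainable by leaving the cell.

\section{Algorithm Construction}
Section~\ref{sec:release} decides whether kink coordinates may move.
Section~\ref{sec:newton} recalls the step of \cite{zhou2026}, and
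Section~\ref{sec:probe} adds two trial points to it.
Section~\ref{sec:properties} collects the estimates used later. We write
$S_k,Z_k,a_k,b_k,\bm g_k$ for the values at $\x_k$, and $s_k:=|S_k|$.

\subsection{Delayed release of kink coordinates}
\label{sec:release}
The method keeps two counters. The first, $t_k\ge1$, measures the time spent
in the current cell and is updated in Section~\ref{sec:probe}. The second,
$\kappa_k$, is one plus the number of releases before iteration $k$. Given
$\nu>0$, set
\[
\delta_k:=t_k^{-1/s_k},\qquad \nu_k:=\nu\min\{1,\kappa_k\delta_k\},
\]
with $\delta_k:=0$ if $s_k=0$. Iteration $k$ is a \emph{release} if
\begin{equation}
b_k>a_k+\nu_k,
\tag{RC}\label{eq:RC}
\end{equation}
and is \emph{locked} otherwise. A locked iteration uses the working set
$W_k:=S_k$. A release uses any $W_k\supseteq S_k\cup V_k$, where
$V_k:=\{i\in Z_k:r_i(\x_k)\ne0\}$. The small-margin coordinates of
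\cite{zhou2026} may therefore be included. At a nonstationary iterate with
$s_k=0$, condition \eqref{eq:RC} always holds.

\subsection{Inexact Newton direction and proximal line search}
\label{sec:newton}
The construction in this subsection is due to Zhou and Dai \cite{zhou2026}.
For $i\in W_k$, let $I_{k,i}$ be a maximal closed interval containing
$x_{k,i}$ on which $h_i$ is affine. For $i\in V_k$, take the one on the side
$-\sign r_i(\x_k)$. Let $\alpha_{k,i}$ be the slope there, and put
\[
\ell_{k,i}:=g_{k,i}+\alpha_{k,i},\qquad
C_k:=\prod_{i\in W_k}(I_{k,i}-x_{k,i}).
\]
Note that $\ell_{k,i}=r_i(\x_k)$ for $i\in W_k\cap(S_k\cup V_k)$. Choose a
symmetric matrix $\bm B_k$ indexed by $W_k$ with
$m\bm I\preceq\bm B_k\preceq M\bm I$. The direction $\p_k\in C_k$
approximately minimizes
$\langle\bm\ell_k,\p\rangle+\frac12\|\p\|_{\bm B_k}^2$ over $C_k$, in the
sense that some $\bm\zeta_k\in N_{C_k}(\p_k)$ satisfies
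\begin{equation}
\bm e_k:=\bm\ell_k+\bm B_k\p_k+\bm\zeta_k,\quad
\|\bm e_k\|_{\bm B_k^{-1}}\le\tfrac12\|\p_k\|_{\bm B_k}.
\tag{IC}\label{eq:IC}
\end{equation}
The exact minimizer qualifies. If $\p_k=\bm0$, set $\z_k:=\x_k$. Otherwise let
$\beta_k:=\|\p_k\|_{\bm B_k}^2/\|\p_k\|^2$ and
\begin{align*}
\bm v_k&:=\Pi_{\partial h(\x_k+\p_k)}(-\bm g_k-\beta_k\p_k),\\
\z_k(\lambda)&:=\prox_{h/\lambda}\bigl(\x_k+(\beta_k\p_k+\bm v_k)/\lambda\bigr),
\end{align*}
where $\prox_{h/\lambda}(\bm u)$ minimizes
$h+\frac\lambda2\|\cdot-\bm u\|^2$. Then $\z_k(\beta_k)=\x_k+\p_k$. Given
$\gamma>1$ and $\eta\in(0,1)$, let $\lambda_k$ be the first of
$\beta_k,\gamma\beta_k,\gamma^2\beta_k,\dots$ for which
\begin{equation}
F(\z_k(\lambda))\le F(\x_k)-\frac{\eta\lambda}2\|\z_k(\lambda)-\x_k\|^2,
\label{eq:armijo}
\end{equation}
and set $\z_k:=\z_k(\lambda_k)$.

\subsection{Probing and rounding}
\label{sec:probe}
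The first trial point bounds the decrease that remains in the current cell.
Put $R_k:=1+\lceil\max_{j\le k}\|\x_j-\x_0\|_\infty\rceil$ and
\[
P_k:=\cl\M(\x_k)\cap\{\x:\|\x-\x_0\|_\infty\le R_k\}.
\]
This is a box of dimension $s_k$ containing $\x_k$. Its grid of level $l$ has
$2^l+1$ equally spaced values, endpoints included, in each free coordinate.
List the complete grids of levels $0,1,2,\dots$ one after another, each in
lexicographic order and without removing repetitions. The \emph{probe} $\w_k$
is entry number $t_k$ of this list, and it can be computed directly from
$t_k$. If the iteration is locked, $S(\z_k)=S_k$, and
\begin{equation}
F(\w_k)\le F(\z_k)-\delta_k^2,
\label{eq:probe}
\end{equation}
we set $\bm u_k:=\w_k$. In all other cases $\bm u_k:=\z_k$.

The second trial point prevents the behavior seen in \eqref{eq:example}.
Among all pairs formed by a free coordinate of $\bm u_k$ and a kink of that
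coordinate, take one at the least distance. Let $\widehat{\bm u}_k$ be
obtained by moving that coordinate to that kink. If
\begin{equation}
\|\widehat{\bm u}_k-\bm u_k\|\le\rho_k
\quad\text{and}\quad F(\widehat{\bm u}_k)\le F(\x_0),
\label{eq:round}
\end{equation}
we \emph{round} by setting $\x_{k+1}:=\widehat{\bm u}_k$. If
\eqref{eq:round} fails or there is no such pair, then $\x_{k+1}:=\bm u_k$.
Rounding may increase $F$. The radius $\rho_k$ is reduced at releases only,
as specified in Algorithm~\ref{alg}.

A locked iteration has $\x_{k+1}\in\cl\M(\x_k)$, by Lemma~\ref{lem:step}
below, and hence $S_{k+1}\subseteq S_k$. We call it \emph{steady} if
$S_{k+1}=S_k$ and \emph{shrinking} otherwise. A steady iteration keeps the
cell, tests \eqref{eq:probe}, and does not round. We set $t_{k+1}:=t_k+1$ if
iteration $k$ is steady and $R_{k+1}=R_k$, and $t_{k+1}:=1$ otherwise.

\begin{algorithm}[t]
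\caption{Proximal Newton Method with Delayed Release}
\label{alg}
\begin{algorithmic}[1]
\Require $\x_0$, $\nu>0$, $\gamma>1$, $\eta\in(0,1)$, $0<m\le M$
\State $t_0\gets1$, $\kappa_0\gets1$, $\rho_{-1}\gets1$
\For{$k=0,1,\dots$}
\State \textbf{if} $\bm r(\x_k)=\bm0$, \textbf{return} $\x_k$
\If{\eqref{eq:RC} holds}
\State Choose $W_k\supseteq S_k\cup V_k$
\State $\kappa_{k+1}\gets\kappa_k+1$,
$\rho_k\gets\min\{\rho_{k-1}/2,\,b_k^3\}$
\Else
\State $W_k\gets S_k$, $\kappa_{k+1}\gets\kappa_k$, $\rho_k\gets\rho_{k-1}$
\EndIf
\State Compute $\p_k$ by \eqref{eq:IC} and $\z_k$ by \eqref{eq:armijo}
\State Obtain $\bm u_k$ by probing and $\x_{k+1}$ by rounding
\State Update $R_{k+1}$ and $t_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm properties}
\label{sec:properties}
Assumption~\ref{ass:main} is in force in the next three lemmas, and their
constants do not depend on $\nu$. Write $\Gamma_k:=F(\x_k)-F(\z_k)$. The
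first lemma adds a residual estimate to the descent bounds of
\cite[Thms.~1--3]{zhou2026}.

\begin{lemma}
\label{lem:step}
The line search stops with
$\lambda_k\le\bar\lambda:=\max\{M,\gamma L/(1-\eta)\}$, and each $z_{k,i}$
lies between $x_{k,i}$ and $x_{k,i}+p_{k,i}$. There is $c>0$ such that
$\Gamma_k\ge c\|\p_k\|^2$ at every iteration, $\Gamma_k\ge cb_k^2$ at every
release, and $\Gamma_k\ge ca_k^2$ at every steady iteration.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The total increase caused by all future roundings is controlled by the
present radius.

\begin{lemma}
\label{lem:budget}
All iterates lie in $\mathcal L_0$, and for $j>k$,
\begin{equation}
F(\x_j)\le F(\x_k)-\sum_{i=k}^{j-1}\Gamma_i+2n\Lambda\rho_k.
\label{eq:budget}
\end{equation}
In particular, $\sum_k\Gamma_k\le U:=F(\x_0)-\inf F+2n\Lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:budget}.
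\end{proof}

Hence $R_k\le\bar R:=1+\lceil\operatorname{diam}\mathcal L_0\rceil$, and the
number of possible boxes $P_k$ is at most
$N_P:=\bar R\prod_i(2|\mathcal B_i|+1)$. The probes give the following
substitute for convexity.

\begin{lemma}
\label{lem:probe}
There is $A>0$ such that, for every $k$,
\begin{equation}
F(\x_k)\le\min_{P_k}F+A\delta_k^2.
\label{eq:gap}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

\section{Convergence Analysis}
We begin with the effect of the delay on moderate accuracies. Down to the
level $2\nu$, which the user chooses, the method has the familiar
$O(\epsilon^{-2})$ iteration bound.

\begin{proposition}
\label{prop:complexity}
Under Assumption~\ref{ass:main}, for every $\epsilon\ge2\nu$ there is
$k\le(n+1)\bigl(1+16U/(c\epsilon^2)\bigr)$ with
$\|\bm r(\x_k)\|\le\epsilon$.
\end{proposition}
\begin{proof}
Suppose $\|\bm r(\x_k)\|>\epsilon$, so that $a_k+b_k>\epsilon$. At a release
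this gives $b_k>\epsilon/2$. At a steady iteration it gives
$2a_k+\nu>\epsilon$, and so $a_k>\epsilon/4$. By Lemmas~\ref{lem:step}
and~\ref{lem:budget}, these two cases occur at most $16U/(c\epsilon^2)$ times
in total. At most $n$ consecutive iterations are shrinking.
\end{proof}

If Algorithm~\ref{alg} stops, it returns a stationary point and there is
nothing left to identify. We assume from now on that it does not stop.

\subsection{Finite identification}
The argument has two parts. By \eqref{eq:RC} and \eqref{eq:gap}, a late
release takes the objective below its minimum on $P_k$, and later roundings
cannot undo this. The box is never visited again, so the releases end. After
that the radius $\rho_k$ is a positive constant, which keeps the accumulation
points off the boundary of the last cell.

\begin{theorem}
\label{thm:id}
Under Assumption~\ref{ass:main}, there are $K_{\mathrm{id}}<\infty$ and a cell
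$\M^\star$, with free set $S^\star$ and dimension $s\ge1$, such that the
following hold.
\begin{enumerate}[label=(\roman*)]
\item $\x_k\in\M^\star$ and $W_k=S^\star$ for all $k\ge K_{\mathrm{id}}$.
\item Every accumulation point $\x^\star$ is stationary, satisfies
$\M(\x^\star)=\M^\star$, and is a local minimizer of $F$ on $\M^\star$.
\item The limit $F^\star:=\lim_kF(\x_k)$ exists, and
\[
\|\bm r(\x_k)\|=O(k^{-1/s}),\quad F(\x_k)-F^\star=O(k^{-2/s}).
\]
\end{enumerate}
With $\bar b:=\min\{\nu,c/(8n\Lambda)\}$, the number of releases is at most
\begin{equation}
\frac{U}{c\bar b^2}+\frac2\nu\sqrt{\frac Ac}+N_P.
\label{eq:count}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

The equality $\M(\x^\star)=\M^\star$ includes the weakly active coordinates.
The bound \eqref{eq:count} involves no complementarity margin and no growth
constant.

\subsection{Local convergence rate}
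The rate in Theorem~\ref{thm:id} is a worst case. When the reduced problem is
regular, the probes are eventually all rejected and the Newton steps take
over. The next assumption corresponds to Assumptions 2(ii) and 3 of
\cite{zhou2026}. Their Assumption 2(i), strict complementarity, is omitted.

\begin{assumption}
\label{ass:local}
Some accumulation point $\x^\star$ has a neighborhood $\mathcal N$ in
$\M^\star$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The restriction of $q$ to $\mathcal N$ has a continuous Hessian
$\bm H^S$, and $\bm H^S(\x^\star)$ is nonsingular.
\item There are $\varepsilon_k\to0$ such that, whenever
$k\ge K_{\mathrm{id}}$ and $\x_k\in\mathcal N$,
\[
\|\bm e_k\|+\|(\bm B_k-\bm H^S(\x_k))\p_k\|\le\varepsilon_k\|\p_k\|.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:local}
Under Assumptions~\ref{ass:main} and~\ref{ass:local}, we have
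$\x_{k+1}=\x_k+\p_k$ for all large $k$, and $\x_k\to\x^\star$
Q-superlinearly. The convergence is Q-quadratic if $\bm H^S$ is Lipschitz
near $\x^\star$ and $\varepsilon_k=O(\|\p_k\|)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:id}(ii), a nonsingular $\bm H^S(\x^\star)$ is positive
definite. If its eigenvalues lie in $(m,M)$, then exact reduced Hessians and
exact solves near $\x^\star$ satisfy Assumption~\ref{ass:local}(ii). Nothing is
required transversally to $\M^\star$. For example, the theorem applies to
\[
F(w,y)=\sqrt{1+(w-y)^2}+\int_0^{[y]_+}e^{-1/t}\,dt+[-y]_+,
\]
whose only stationary point is the origin. Strict complementarity fails
there, and the values along $w=y>0$ show that $F$ has neither a H\"olderian
error bound nor a KL exponent.
\end{remark}

\subsection{Optimality of the rate}
Consider an arbitrary method that knows $h$ and learns about $q$ through
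queries $\tilde\x_1,\tilde\x_2,\dots$. Each query returns $q$, $\nabla q$, and
$\nabla^2q$ at the queried point. The next query is any measurable function
of the earlier answers and a random seed. Iterates count as queries, and a
method that stops is regarded as repeating its output. There is no
restriction on step lengths, descent, or arithmetic work.

\begin{theorem}
\label{thm:lower}
Let $1\le s\le n-1$, let $0<\tau_N=o(N^{-1/s})$, let $\pi\in(0,1)$, and put
$h(\x):=[-x_{s+1}]_++\sum_{i>s+1}|x_i|$. For every method there is
$q\in C^2(\mathbb R^n)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:main} holds with $L=2$ for every $\x_0$.
\item $F$ has exactly one stationary point $\x^\star$. It lies in $[0,1]^n$,
and $\M(\x^\star)$ has dimension $s$.
\item With probability at least $1-\pi$, there are infinitely many $N$ such
that
\[
\|\bm r(\tilde\x_j)\|>\tau_N\quad
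\text{for all }j\le N\text{ with }\tilde\x_j\in\M(\x^\star).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

When $\bm B_k$ is formed from the answers already received, an iteration of
Algorithm~\ref{alg} makes a bounded number of queries, by
Lemma~\ref{lem:step}. Theorems~\ref{thm:id} and~\ref{thm:lower} therefore
match, with no logarithmic gap.

\begin{remark}
Let $n\ge4$, and suppose that a deterministic method always identifies the
active manifold. Apply Theorem~\ref{thm:lower} with $s=3$ and
$\tau_N=N^{-2/5}$. The finitely many iterates off $\M(\x^\star)$ are
nonstationary. Hence, for infinitely many $N$, every iterate among the first
$N$ queries has residual above $N^{-2/5}$. A deterministic method whose best
iterate always has residual $O(N^{-1/2})$ must therefore fail to identify on
some instance, whatever thresholding rule it uses.
\end{remark}

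\section{Conclusion}
Finite identification for \eqref{eq:problem} requires no regularity of the
solution. A proximal Newton method achieves it under
Assumption~\ref{ass:main} alone, with a residual of the optimal order
$k^{-1/s}$, and remains superlinear when the reduced problem is regular. The
results concern the modified method, since \eqref{eq:example} rules them out
for the original one. They are worst-case statements, and we report no
experiments. We give no bound on $K_{\mathrm{id}}$. Below the tolerance
$2\nu$, a release may be postponed for a time exponential in $s_k$, even on a
well-behaved problem. We leave open the optimal rate when $q$ has more than
two derivatives.

\appendices

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}
\begin{proof}
We omit the index $k$. Condition \eqref{eq:IC} gives
$\|\bm e\|\le\frac M2\|\p\|$. Also $\langle\bm\zeta,\p\rangle\ge0$, because
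$\bm0\in C$. Therefore
\begin{equation}
\langle\bm\ell,\p\rangle\le-\tfrac12\|\p\|_{\bm B}^2,\qquad
\|\bm\ell+\bm\zeta\|\le2M\|\p\|.
\label{eq:basic}
\end{equation}

\emph{Descent.} This part follows \cite{zhou2026}. We may assume
$\p\ne\bm0$. Let $\lambda\ge\beta$, $\bm y:=\x+\p$, and
$\bm d:=\z(\lambda)-\x$. The coordinate $d_i$ is the unique solution of
\begin{equation}
\beta p_i+v_i-\lambda d_i\in\partial h_i(x_i+d_i).
\label{eq:inclusion}
\end{equation}
If $p_i=0$, then $d_i=0$. Otherwise put $\xi_i:=\sign p_i$, and let
$\Delta_i\ge0$ be the jump in slope at $y_i$. Then
$\partial h_i(y_i)=\alpha_i+\xi_i[0,\Delta_i]$ and
$v_i=\alpha_i+\xi_i\omega_i$, where
\[
\omega_i:=\min\{\Delta_i,[-\xi_i\ell_i-\beta|p_i|]_+\}.
\]
We claim that
\begin{equation}
d_i=\xi_i\min\{|p_i|,(\beta|p_i|+\omega_i)/\lambda\}.
\label{eq:path}
\end{equation}
If the second term is the minimum, the left side of \eqref{eq:inclusion}
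equals $\alpha_i$, which is a subgradient at every point between $x_i$ and
$y_i$. If the first term is the minimum, the left side lies in
$\alpha_i+\xi_i[0,\omega_i]\subseteq\partial h_i(y_i)$. This proves
\eqref{eq:path}.

Write $|d_i|=f_i+f_i'$, where $f_i:=\beta|p_i|/\lambda$ and $f_i'\ge0$. If
$f_i'>0$, then $\omega_i\ge\lambda f_i'>0$, and so
$-\xi_i\ell_i\ge\beta|p_i|+\omega_i\ge\lambda(f_i+f_i')$. Together with
\eqref{eq:basic}, this gives
\[
\langle\bm\ell,\bm d\rangle
\le-\lambda\sum_i\bigl(\tfrac12f_i^2+f_if_i'+(f_i')^2\bigr)
\le-\frac\lambda2\|\bm d\|^2.
\]
Since $h$ is affine on $\x+C$, we obtain
$F(\x+\bm d)-F(\x)\le-\frac12(\lambda-L)\|\bm d\|^2$. Thus \eqref{eq:armijo}
holds once $\lambda\ge L/(1-\eta)$, and the accepted value is at most
$\bar\lambda$. As $\|\bm d\|\ge\beta\|\p\|/\lambda$, it follows that
\begin{equation}
\Gamma\ge\frac{\eta m^2}{2\bar\lambda}\|\p\|^2.
\label{eq:descent}
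\end{equation}

\emph{Residuals.} Here $\p=\bm0$ is allowed. Let $i$ belong to $W\cap Z$ or to
$S\cap S(\z)$, and suppose $r_i:=r_i(\x)\ne0$. Then $\ell_i=r_i$. If
$\ell_i\zeta_i\ge0$, then $|r_i|\le2M\|\p\|$ by \eqref{eq:basic}.

Otherwise $x_i+p_i$ is the endpoint of $I_i$ on the side $-\sign\ell_i$. This
endpoint is a kink different from $x_i$, so $\xi_i=-\sign\ell_i$ and
$\Delta_i\ge\mu$. If $i\in Z$, then $|p_i|\ge\mu\ge\mu|r_i|/\Lambda$. If
$i\in S\cap S(\z)$, then $z_i\ne y_i$, and \eqref{eq:path} yields
\[
\bar\lambda|p_i|>\beta|p_i|+\omega_i\ge\min\{\mu,|r_i|\}\ge\mu|r_i|/\Lambda.
\]
In every case $|r_i|\le c_1\|\p\|$, where
$c_1:=\max\{2M,\Lambda/\mu,\bar\lambda\Lambda/\mu\}\ge1$. At a release this
covers all nonzero residuals on $Z$. At a steady iteration $S(\z)=S$, so it
covers those on $S$. By \eqref{eq:descent}, we may take
$c:=\eta m^2/(2\bar\lambda nc_1^2)$.
\end{proof}

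\section{Proof of Lemma~\ref{lem:budget}}
\label{app:budget}
\begin{proof}
We have $F(\bm u_k)\le F(\z_k)=F(\x_k)-\Gamma_k$ and $\Gamma_k\ge0$. By
induction and \eqref{eq:round}, both $\bm u_k$ and $\x_{k+1}$ lie in
$\mathcal L_0$. A rounding at iteration $k$ therefore raises $F$ by at most
$\Lambda\rho_k$.

Divide the iterations into blocks, starting a new block at each release.
After the first line search of a block, the number of free coordinates does
not increase within that block, and each rounding lowers it by one. A block
thus contains at most $n$ roundings. The radius is constant within a block
and is at least halved from one block to the next. All roundings from
iteration $k$ onward consequently raise $F$ by at most
$n\Lambda\rho_k(1+\frac12+\frac14+\cdots)$. This proves \eqref{eq:budget}. The
last claim follows by taking $k=0$ and using $\rho_0\le1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:probe}}
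\label{app:probe}
\begin{proof}
If $s_k=0$, then $P_k=\{\x_k\}$ and \eqref{eq:gap} is trivial. If
$\delta_k>1/4$, it holds for any $A\ge16(F(\x_0)-\inf F)$. In the remaining
case, write $s:=s_k$ and choose the integer $l\ge0$ with
\[
2^{l+2}\le t_k^{1/s}<2^{l+3}.
\]
The $t_k-1$ iterations preceding iteration $k$ were steady, had the box $P_k$,
and probed the first $t_k-1$ entries of its list. The grids of levels
$0,\dots,l$ have $\sum_{i\le l}(2^i+1)^s<2^{(l+2)s}\le t_k$ entries in total.
Hence every point of level $l$ was probed, at a position of at least
$2^{(l-1)s}$ in the list.

Let $\bar\w$ minimize $F$ on $P_k$, and let $\w$ be a nearest point of level
$l$. The two points agree in each coordinate in which $\bar\w$ is at an
endpoint of the corresponding side of $P_k$. In the other coordinates the
partial derivative of $F$ at $\bar\w$ vanishes. Moreover,
$\|\w-\bar\w\|_\infty\le\bar R2^{-l}<8\bar R\delta_k$. Since $h$ is affine on
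$P_k$,
\[
F(\w)\le F(\bar\w)+\frac L2\|\w-\bar\w\|^2
\le\min_{P_k}F+32nL\bar R^2\delta_k^2.
\]
Let $j<k$ be the iteration in this stretch that probed $\w$ as a point of
level $l$. Then $\delta_j\le2^{1-l}<16\delta_k$. Whether or not
\eqref{eq:probe} held, we have $F(\x_{j+1})\le F(\w)+\delta_j^2$. Steady
iterations do not increase $F$, so $F(\x_k)\le F(\w)+256\delta_k^2$. Thus
$A:=16(F(\x_0)-\inf F)+32nL\bar R^2+256$ works in all cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}
\label{app:id}
\begin{proof}
\emph{The releases end.} Put $\bar\kappa:=(2/\nu)\sqrt{A/c}$. By
Lemmas~\ref{lem:step} and~\ref{lem:budget}, at most $U/(c\bar b^2)$ releases
have $b_k>\bar b$. At most $\bar\kappa$ releases have $\kappa_k<\bar\kappa$.
Let $k$ be any other release. Then $\nu_k<b_k\le\nu$, which forces
$\nu_k=\nu\kappa_k\delta_k$. Hence
\[
A\delta_k^2\le\frac{Ab_k^2}{\nu^2\kappa_k^2}\le\frac c4b_k^2,\qquad
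2n\Lambda\rho_k\le2n\Lambda b_k^3\le\frac c4b_k^2.
\]
Combining these with \eqref{eq:budget}, \eqref{eq:gap}, and
$\Gamma_k\ge cb_k^2$, we get
\[
F(\x_j)\le\min_{P_k}F-\frac c2b_k^2\qquad\text{for all }j>k.
\]
Since $b_k>0$, it follows that $\x_j\notin P_k$, and so $P_j\ne P_k$, for all
$j>k$. There are therefore at most $N_P$ such releases. This proves
\eqref{eq:count}.

After the last release there are at most $n$ shrinking iterations. The
integers $R_k$ are nondecreasing and bounded. Hence there is
$K_{\mathrm{id}}$ from which on all iterations are steady and the cell, $R_k$,
$P_k$, $\kappa_k$, and $\rho_k$ take constant values $\M^\star$, $R$, $P$,
$\kappa$, and $\rho>0$. A locked iteration has $s_k\ge1$, so $s\ge1$. This
proves (i).

\emph{Rates.} For $k\ge K_{\mathrm{id}}$ we have $t_k>k-K_{\mathrm{id}}$, and
thus $\delta_k=O(k^{-1/s})$. The values $F(\x_k)$ are nonincreasing and
$\x_k\in P$, so \eqref{eq:gap} shows that $F^\star=\min_PF$. By
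Lemma~\ref{lem:step},
\begin{equation}
c\max\{a_k^2,\|\p_k\|^2\}\le\Gamma_k\le F(\x_k)-F^\star\le A\delta_k^2.
\label{eq:tail}
\end{equation}
Since \eqref{eq:RC} fails, $b_k\le a_k+\nu\kappa\delta_k$. This proves (iii),
and shows that every accumulation point is stationary.

\emph{The cell is exact.} Let $\x^\star$ be an accumulation point, so that
$\x^\star\in\cl\M^\star$ and $F(\x^\star)=F^\star$. Suppose that
$\x^\star\notin\M^\star$. Then the sequence is not eventually constant. A
steady iteration that moves the iterate strictly lowers $F$, so
$F^\star<F(\x_0)$. Take a subsequence along which
$\bm u_k=\x_{k+1}\to\x^\star$. Some coordinate in $S^\star$ tends to a kink
along it. Hence $\|\widehat{\bm u}_k-\bm u_k\|\to0$ and
$F(\widehat{\bm u}_k)\to F^\star$. Both tests in \eqref{eq:round} eventually
hold, although steady iterations do not round. This contradiction shows that
$\x^\star\in\M^\star$.

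Finally, $\|\x^\star-\x_0\|_\infty\le R-1$, so $P$ contains a neighborhood of
$\x^\star$ in $\M^\star$. As $\x^\star$ minimizes $F$ on $P$, (ii) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}
\begin{proof}
Shrink $\mathcal N$ to a relatively open ball around $\x^\star$ on which, for
some $\sigma>0$,
\begin{equation}
\begin{gathered}
\sigma\|\x-\x^\star\|\le a(\x)\le L\|\x-\x^\star\|,\\
F(\x)-F^\star\le\tfrac L2\|\x-\x^\star\|^2.
\end{gathered}
\label{eq:local}
\end{equation}
This is possible because the reduced gradient vanishes at $\x^\star$ and has
a nonsingular derivative there.

Let $k\ge K_{\mathrm{id}}$ and suppose that $d_k:=\|\x_k-\x^\star\|$ is small.
The algorithm does not stop, so $d_k>0$. Then $a_k>0$, and $\p_k\ne\bm0$ by
Lemma~\ref{lem:step}. From \eqref{eq:basic} and \eqref{eq:local},
\[
\|\p_k\|\le2a_k/m\le2Ld_k/m.
\]
Thus the segment from $\x_k$ to $\x_k+\p_k$ lies in $\mathcal N$. In
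particular, $\bm\zeta_k=\bm0$ and $\bm\ell_k=\bm e_k-\bm B_k\p_k$. Put
\[
\theta_k:=\varepsilon_k+\max_{0\le t\le1}
\|\bm H^S(\x_k+t\p_k)-\bm H^S(\x_k)\|.
\]
Taylor's formula for $F$ and for its reduced gradient gives
\begin{align*}
F(\x_k+\p_k)-F(\x_k)&\le-(\beta_k/2-\theta_k)\|\p_k\|^2,\\
a(\x_k+\p_k)&\le\theta_k\|\p_k\|.
\end{align*}
If $\theta_k\le(1-\eta)m/2$, the first trial satisfies \eqref{eq:armijo}, so
$\z_k=\x_k+\p_k$. Then \eqref{eq:local} and \eqref{eq:tail} imply
\begin{equation}
\|\z_k-\x^\star\|\le\frac{2L\theta_k}{m\sigma}d_k,\quad
F(\z_k)-F^\star\le\frac{LA\theta_k^2}{2c\sigma^2}\delta_k^2.
\label{eq:contract}
\end{equation}
We also have $F(\w_k)\ge\min_PF=F^\star$. When $\theta_k$ is below a fixed
positive constant, \eqref{eq:probe} therefore fails, $\x_{k+1}=\z_k$, and
$d_{k+1}\le d_k/2$.

This smallness of $\theta_k$ holds whenever $k$ is large enough and $d_k$ is
small enough. Such an index exists because $\x^\star$ is an accumulation
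point, and by induction all later indices qualify. Hence $d_k\to0$ and
$\theta_k\to0$, and \eqref{eq:contract} gives $d_{k+1}/d_k\to0$. Under the
additional hypotheses $\theta_k=O(\|\p_k\|)=O(d_k)$, which gives the quadratic
rate.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
We build $q$ while answering the queries. The set of stationary points is
kept as an unqueried slab at a height of order $\epsilon$ above the kink.
After about $\epsilon^{-s}$ queries, a small part of the slab is lowered to the
kink through an unqueried column, and the process is repeated inside that
part. We treat deterministic methods first.

\emph{Reduction.} The function $q$ will not depend on the coordinates
$i>s+1$. These vanish at every stationary point and are active there, so we
may assume $n=s+1$. Write $\x=(\w,y)$ with $\w\in\mathbb R^s$, and call $y$
the height. Then $h(\x)=[-y]_+$. We shall ensure that
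\begin{equation}
\partial_yq\le0\quad\text{on }\{y\le0\}.
\label{eq:sign}
\end{equation}
It follows that $\bm r=\nabla q$ on $\{y\ge0\}$ and that no stationary point
has $y<0$. Below, $\|\cdot\|_{C^2}$ is the sum of the supremum norms of a
function, its gradient, and its Hessian.

\emph{Admissible pairs.} Let $q\in C^\infty$, and let
$K=\prod_i[\underline x_i,\overline x_i]\subset\{y\ge0\}$ be a compact box with
nonempty interior. Call $(q,K)$ admissible if
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \eqref{eq:sign} holds, and $\nabla q(\x)=\bm0$ exactly when $\x\in K$;
\item on a neighborhood of $K$ and for every $i$, we have $\partial_iq\le0$
where $x_i\le\overline x_i$, and $\partial_iq\ge0$ where
$x_i\ge\underline x_i$;
\item $q$ reproduces all answers given so far, and no answered query lies in
$K$.
\end{enumerate}
Fix a convex $C^\infty$ function $\chi\ge0$ on $\mathbb R$ with zero set
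$[1,2]$ and $\chi''\le1$. Before the first query, the pair
$q_0(\x):=\sum_i\chi(x_i+1)$, $K_0:=[0,1]^n$ is admissible.

\emph{Contraction.} Let $(q,K)$ be admissible, and let $K'\subseteq K$ be a
compact box with nonempty interior. Choose a bounded open box $J\supset K$ on
which (A2) holds and whose closure contains no answered query. A \emph{bump
for $K'$ on $J$} is a product $\psi(\x)=\prod_i\psi_i(x_i)$ of $C^\infty$
functions of the following kind. The factor $\psi_i$ is zero outside the side
$J_i$ and one on the side $K_i'$. Within $J_i$, its derivative is positive to
the left of $K_i'$ and negative to the right. Thus $\nabla\psi\ne\bm0$ on
$J\setminus K'$.

For $\sigma>0$ put $q':=q-\sigma\psi$. On $J$, both $q$ and $-\psi$ satisfy
the sign conditions (A2) relative to $K'$. Hence so does $q'$, and
\begin{equation}
|\partial_iq'|=|\partial_iq|+\sigma|\partial_i\psi|
\quad\text{on }\mathbb R^n.
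\label{eq:add}
\end{equation}
So $\nabla q'$ vanishes exactly on $K'$. Since $\partial_y\psi\ge0$ on
$\{y\le0\}$, the pair $(q',K')$ is admissible. We call this operation
\emph{contracting to $K'$}. The weight $\sigma$ may be arbitrarily small, and
$J$ may be arbitrarily close to $K$.

\emph{The stages.} Stage $j\ge0$ starts from an admissible pair $(q_j,K_j)$
with $K_j=Q\times[0,\bar y]$, where $q_j=q_0$ outside a compact set. In three
steps it answers further queries and produces a pair $(q_{j+1},K_{j+1})$ of
the same form, such that
\begin{equation}
\begin{gathered}
K_{j+1}\subseteq K_j,\qquad \operatorname{diam}K_{j+1}\le2^{-j},\\
\|q_{j+1}-q_j\|_{C^2}\le2^{-j-1},\\
q_{j+1}(\x)=q_j(\x)\ \text{ if }\operatorname{dist}(\x,K_j)>2^{-j}.
\end{gathered}
\label{eq:stage}
\end{equation}

\emph{Step 1: lifting the box.} Fix $J$ as above and a bump $\psi$ for $K_j$
on $J$. For $0<\epsilon<\bar y/2$, the function
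\[
\psi_\epsilon(\w,y):=\psi(\w,y)\exp\bigl(-\epsilon^2\chi(y/\epsilon)\bigr)
\]
is a bump for $Q\times[\epsilon,2\epsilon]$ on $J$. The function
$\epsilon^2\chi(y/\epsilon)$ has second derivative in $[0,1]$ and vanishes on
$[\epsilon,2\epsilon]$, so $\|\psi_\epsilon\|_{C^2}$ is bounded independently
of $\epsilon$. We contract with $\psi_\epsilon$, using a small weight $\sigma$
that is fixed before $\epsilon$. At height zero,
\[
\partial_y\psi_\epsilon(\w,0)
=\epsilon\,|\chi'(0)|\,e^{-\epsilon^2\chi(0)}\psi(\w,0).
\]
The function $\|\nabla q_j(\w,0)\|+\psi(\w,0)$ is continuous and positive. It
is bounded away from zero for large $\w$, where $q_j=q_0$. By \eqref{eq:add},
the contracted function therefore satisfies
\begin{equation}
\|\nabla q(\w,0)\|\ge c_j\epsilon\quad\text{for all }\w\in\mathbb R^s,
\label{eq:floor}
\end{equation}
with $c_j>0$ independent of $\epsilon$.

Choose $c_j'>0$, depending only on $Q$, so that for every $N\ge1$ the box $Q$
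contains more than $N$ disjoint open cubes of half-side $c_j'N^{-1/s}$. Set
$\epsilon:=c_j'N^{-1/s}$. We take $N=N_j$ larger than the number of answered
queries, and so large that $\epsilon<\bar y/2$ and $c_j\epsilon>\tau_N$. This
is possible because $\tau_N=o(N^{-1/s})$. A further lower bound on $N$, which
also depends only on the data at the start of the stage, is imposed below.

\emph{Step 2: answering queries.} When a query arrives, contract to
$Q\times I$, where $I$ is a closed subinterval of the current height interval
that has positive length and misses the height of the query. Then answer with
the new function. Continue until $N$ queries have been answered in total.
Admissibility is preserved, and so is \eqref{eq:floor}, by \eqref{eq:add}. In
view of (A3), each of the first $N$ queries that has height zero received a
gradient of norm greater than $\tau_N$.

\emph{Step 3: lowering the box.} One of the cubes from Step~1, with center
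$\w^0$, contains the $\w$-part of none of the $N$ queries. Let
$y^0\in[\epsilon,2\epsilon]$ be the least height in the current box. Let
$\theta$ be a $C^\infty$ function, the same in all stages, that has values in
$[0,1]$, equals one near the origin, has compact support in
$D_0:=(-1,1)^s\times(-6,6)$, and satisfies $|\partial_y\theta|\le1/4$. Define
\[
\Phi(\w,y):=\Bigl(\w,\;y+y^0\,
\theta\bigl((\w-\w^0)/\epsilon,\,y/\epsilon\bigr)\Bigr).
\]
The last component has $y$-derivative at least $1/2$, so $\Phi$ is a
diffeomorphism of $\mathbb R^n$. It is the identity outside a compact subset
of $D:=(\w^0,0)+\epsilon D_0$, and $D$ contains no answered query.

Put $K_{j+1}:=(\w^0,0)+[-d,d]^s\times[0,d]$. Here $d>0$ is so small that the
first line of \eqref{eq:stage} holds, $\Phi$ is the translation by
$(\bm0,y^0)$ near $K_{j+1}$, and $\Phi(K_{j+1})$ lies in the current box.
Contract to $\Phi(K_{j+1})$, call the result $\tilde q$, and set
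$q_{j+1}:=\tilde q\circ\Phi$.

The gradient of $q_{j+1}$ vanishes exactly on $K_{j+1}$. Condition (A2) is
carried over by the translation, and (A3) holds because $K_{j+1}\subset D$ and
$q_{j+1}=\tilde q$ near each answered query. To verify \eqref{eq:sign}, let
$y\le0$. We must show $\partial_y\tilde q(\Phi(\x))\le0$. This is known if
$\Phi(\x)$ has nonpositive height. Otherwise
$\Phi(\x)\in Q\times[0,y^0]\subseteq K_j$. On that set $\nabla q_j=\bm0$, and
every bump subtracted in this stage has a nonnegative $y$-derivative. So the
inequality holds again, and $(q_{j+1},K_{j+1})$ is admissible.

\emph{Size of the changes.} Let $H:=\sup_D\|\nabla^2\tilde q\|$. The convex
set $D$ has diameter $O(\epsilon)$ and contains the critical point
$(\w^0,y^0)$ of $\tilde q$. Hence $\|\nabla\tilde q\|=O(H\epsilon)$ on $D$. We
have $\Phi(D)=D$, and the first and second derivatives of $\Phi$ are $O(1)$
and $O(1/\epsilon)$. The chain rule gives
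\[
\|q_{j+1}-\tilde q\|_{C^2}=O(H),
\]
with a constant depending only on $s$ and $\theta$. Moreover,
\[
H\le\|\tilde q-q_j\|_{C^2}
+\sup_{\operatorname{dist}(\x,K_j)\le6\epsilon}\|\nabla^2q_j(\x)\|.
\]
The first term can be made smaller than any prescribed number by the choice
of the weights. The second tends to zero as $N\to\infty$, since
$\nabla^2q_j$ vanishes on $K_j$. We take the weights small, the boxes $J$
within distance $2^{-j}$ of $K_j$, and $N$ large. Then all of
\eqref{eq:stage} holds.

\emph{The limit.} By \eqref{eq:stage}, $q_j$ converges to some $q\in C^2$ with
$\|q-q_0\|_{C^2}\le1$. This function reproduces every answer and satisfies
\eqref{eq:sign}. It has $\|\nabla^2q\|\le2$ and equals the coercive function
$q_0$ outside a compact set. This proves (i).

The boxes $K_j$ decrease to a point $\x^\star\in[0,1]^n$ of height zero, and
$\nabla q(\x^\star)=\lim_j\nabla q_j(\x^\star)=\bm0$. If $\x\ne\x^\star$, then
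for large $j$ we have $\x\notin K_j$ and $q=q_j$ near $\x$, so
$\nabla q(\x)\ne\bm0$. Thus $\x^\star$ is the only stationary point, and
$\M(\x^\star)=\{y=0\}$. This proves (ii). Since $\bm r=\nabla q$ on this cell,
Step~2 gives (iii) for every $N=N_j$.

\emph{Randomized methods.} We maintain (A3) only for the seeds in an event
$G$, which is initially the whole probability space. The queries enter the
construction in three places. In each we make a choice that does not depend
on the seed, at the price of removing from $G$ an event of arbitrarily small
probability.
\begin{enumerate}[label=(\alph*)]
\item \emph{Choice of $J$.} On $G$, the distance from $K$ to the answered
queries is a positive random variable. It exceeds a positive constant outside
an event of small probability, and we choose $J$ within that distance of $K$.
\item \emph{Choice of $I$ in Step 2.} Among sufficiently many disjoint
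subintervals, one contains the height of the next query with small
probability.
\item \emph{Choice of the cube in Step 3.} Given $\pi_j>0$, decrease $c_j'$ in
Step~1, before $N$ is chosen, so that there are at least $N/\pi_j$ cubes. For
each seed the $N$ queries meet at most $N$ of the corresponding columns. Some
column is therefore met with probability at most $\pi_j$.
\end{enumerate}
There are countably many removals, and we let their probabilities sum to at
most $\pi$. The limit $q$ does not depend on the seed and satisfies (i) and
(ii). For every seed that is never removed, the method run on $q$ makes the
queries used in the construction, so (iii) holds.
\end{proof}

\end{document}
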